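\documentclass[a4paper,11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\bA}{\mathbf A}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\large\bf Sectorial systems of split variational inequality problems\\ and cyclic projections: finite length in finite dimensions}
\end{center}
\begin{center}
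Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} We study the system of split variational inequality problems of Kazmi and Furkan in Hilbert spaces. Strong monotonicity is replaced by cocoercivity and a three-point condition, sectoriality, which all convex gradients satisfy. The main theorem concerns averaged mappings $T$ for which $I-T$ is sectorial. This class contains the projections and proximal mappings and is closed under composition. If $T$ has a fixed point, the steps of every orbit are $o(1/n)$. In $\R^d$, the length of every piece of an orbit is at most a constant times the distance between its endpoints. No objective function or error bound is needed.

Consequently, a projection algorithm with suitable constant step sizes converges with finite length for every solvable system of this kind whose first space is finite-dimensional. So do the full sweeps of cyclic projections onto finitely many closed convex subsets of $\R^d$, intersecting or not, whenever a cycle exists. Among cocoercive operators, sectoriality is necessary for uniform bounds of this kind. We also prove finite length for cyclic sunny nonexpansive retractions with a common fixed point in finite-dimensional semi-inner product spaces that are $2$-uniformly convex and $2$-uniformly smooth.

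\section{Preliminaries}

We begin with the notation and the known facts on which the proofs depend. All spaces are real, and $H,H_1,H_2$ are Hilbert spaces. For $B,T:H\to H$ put
\[
q_B(x,y)=\langle Bx-By,x-y\rangle,\qquad \E_T(x,y)=\|x-y\|^2-\|Tx-Ty\|^2 .
\]
If $B=I-T$, then
\begin{equation}\label{id}
2q_B(x,y)=\E_T(x,y)+\|Bx-By\|^2 .
\end{equation}

\begin{definition}
The mapping $B$ is \emph{monotone} if $q_B\ge0$. It is \emph{$\beta$-cocoercive}, where $\beta>0$, if $q_B(x,y)\ge\beta\|Bx-By\|^2$ for all $x,y$. The mapping $T$ is \emph{nonexpansive} if $\E_T\ge0$. It is \emph{averaged with constant} $\kappa\ge1$ if
\[
\|(x-Tx)-(y-Ty)\|^2\le\kappa\,\E_T(x,y)\qquad\text{for all }x,y .
\]
\end{definition}

\begin{proposition}[\cite{BC}]\label{std}
\begin{enumerate}
\item[(i)] The mapping $(1-\alpha)I+\alpha S$ is averaged if $S$ is nonexpansive and $0<\alpha<1$. So is $I-\lambda F$ if $F$ is $\beta$-cocoercive and $0<\lambda<2\beta$. The constants depend only on $\alpha$ and $\lambda/\beta$, respectively.
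\item[(ii)] Finite compositions and convex combinations of averaged mappings are averaged, with constants depending only on those of the given mappings. If these have a common fixed point, the fixed points of their composition are exactly the common ones.
\item[(iii)] Let $P$ be the proximal mapping of a proper lower semicontinuous convex function, for instance the metric projection $P_C$ onto a nonempty closed convex set. Then $P$ is averaged with constant $1$, and $I-P$ is the gradient of a convex function.
\item[(iv)] If an averaged mapping has a fixed point, each of its orbits converges weakly to a fixed point.
\end{enumerate}
\end{proposition}

A smooth Banach space $E$ with normalized duality mapping $J$ carries the semi-inner product $[x,y]=\langle x,Jy\rangle$ \cite{Giles}. If $E$ is $2$-uniformly smooth, then $J$ is Lipschitz and there is a \emph{constant of smoothness} $c$ with
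\begin{equation}\label{smooth}
\|x+y\|^2\le\|x\|^2+2[y,x]+c\|y\|^2 .
\end{equation}
If $E$ is $2$-uniformly convex, the reverse inequality holds with some $c_0>0$ in place of $c$; see \cite{Xu}. A sunny nonexpansive retraction $Q$ of $E$ onto a set $C$ satisfies \cite{Reich}
\begin{equation}\label{sunny}
[x-Qx,Qx-z]\ge0\qquad(x\in E,\ z\in C).
\end{equation}
The \emph{generalized adjoint} $A^+$ of a bounded linear operator $A$ is defined by $[Ax,y]=[x,A^+y]$.

\begin{definition}
The \emph{length} of a sequence $(y_j)$ is $\sum_j\|y_{j+1}-y_j\|$. The sequence is \emph{self-contracted} if $\|y_j-y_k\|\le\|y_i-y_k\|$ whenever $i\le j\le k$.
\end{definition}

\begin{proposition}[\cite{ST}]\label{ST}
A bounded self-contracted sequence in a finite-dimensional normed space has finite length.
\end{proposition}

The next lemma is a discrete form of a theorem of Daniilidis, Deville and Durand-Cartagena \cite[Theorem 3.5]{DDD}. Their statement concerns continuous curves, so we include a proof. It follows their argument and the mean width method of \cite{MP,DDDL}.

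\begin{lemma}\label{width}
Let $\theta=1/(2d+2)$, and let $y_0,\dots,y_r$ be distinct points of the Euclidean space $\R^d$ with
\begin{equation}\label{rough}
\|y_j-y_k\|\le\|y_i-y_k\|+\theta\|y_i-y_j\|\qquad(i<j<k).
\end{equation}
Then their length is at most $L_d\diam\{y_0,\dots,y_r\}$, where $L_d=3\,(32(d+1))^{(d+1)/2}$.
\end{lemma}

\begin{proof}
Fix $i<r$ and put $u_j=(y_j-y_i)/\|y_j-y_i\|$ for $j>i$. For $i<j<k$,
\[
\|y_k-y_j\|\ge\langle y_k-y_j,u_k\rangle=\|y_k-y_i\|-\|y_j-y_i\|\langle u_j,u_k\rangle,
\]
so $\langle u_j,u_k\rangle\ge-\theta$. Every point of the convex hull of the $u_j$ is a convex combination of at most $d+1$ of them. Its squared norm is therefore at least $1/(d+1)-\theta=\theta$. Put $\eta=\sqrt\theta/2$. Normalizing the point of least norm in this hull gives a unit vector $\mu$ with $\langle\mu,u_k\rangle\ge2\eta$ for all $k>i$.

By \eqref{rough} and the triangle inequality, $(1-\theta)\|y_{i+1}-y_i\|\le2\|y_k-y_i\|$ for $k>i$. Hence, whenever $\|\xi+\mu\|\le\eta$ and $k>i$,
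\[
\langle\xi,y_i-y_k\rangle\ge\eta\|y_k-y_i\|\ge\tfrac\eta3\|y_{i+1}-y_i\| .
\]
Let $h_i(\xi)=\max_{k\ge i}\langle\xi,y_k\rangle$. The function $h_i-h_{i+1}$ is nonnegative. It is at least $\frac\eta3\|y_{i+1}-y_i\|$ on a ball of radius $\eta$ inside $\{\|\xi\|\le2\}$. Integrating over $\{\|\xi\|\le2\}$ and summing over $i$ gives
\[
\tfrac13\eta^{d+1}\sum_{i<r}\|y_{i+1}-y_i\|\le2^{d+1}\diam\{y_0,\dots,y_r\}.\qedhere
\]
\end{proof}

We now state the problem. Let $C_i\subset H_i$ be nonempty, closed and convex, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. Let $F,G:H_1\to H_1$, $f,g:H_2\to H_2$ and $\lambda,\gamma>0$ be given. The \emph{system of split variational inequality problems} (SSpVIP) of Kazmi and Furkan \cite{KF} asks for $(x,y)\in C_1\times C_1$ with $(Ax,Ay)\in C_2\times C_2$ such that
\begin{equation}\label{sys}
\begin{aligned}
\langle\lambda Fy+x-y,\,z_1-x\rangle&\ge0, &\quad \langle\gamma f(Ay)+Ax-Ay,\,z_2-Ax\rangle&\ge0,\\
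\langle\lambda Gx+y-x,\,z_1-y\rangle&\ge0, & \langle\gamma g(Ax)+Ay-Ax,\,z_2-Ay\rangle&\ge0
\end{aligned}
\end{equation}
for all $z_1\in C_1$ and $z_2\in C_2$.

\medskip
\noindent{\bf Special cases and related problems.}

{\bf 1.} If $F=G$ and $f=g$, the solutions with $x=y$ are those of the split variational inequality problem of Censor, Gibali and Reich \cite{CGR}.

{\bf 2.} If all four mappings vanish, \eqref{sys} is the split feasibility problem. We also consider its version with several bounded linear operators $A_i:H\to E_i$ into semi-inner product spaces and closed convex sets $C\subset H$, $D_i\subset E_i$:
\begin{equation}\label{sfp}
\text{find }x\in C\text{ with }A_ix\in D_i\quad(i=1,\dots,m).
\end{equation}

{\bf 3.} The left column of \eqref{sys} says that $(x,y)$ is a cycle of the mappings $P_{C_1}(I-\lambda G)$ and $P_{C_1}(I-\lambda F)$. The classical problem of this type is to find a cycle of $m$ projections, that is, a fixed point of $P_{C_m}\cdots P_{C_1}$.

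\medskip
The convergence theorem of \cite{KF} assumes strong monotonicity and rests on a contraction estimate. Under its hypotheses the left column of \eqref{sys} alone determines the solution. Without strong monotonicity, one usually argues with averaged mappings, as in \cite{CGR,Mou}. This gives weak convergence and steps of size $o(n^{-1/2})$, and the exponent cannot be improved for general averaged mappings \cite{DY}. It gives no uniform bound on the length, even in the plane: if $R_t$ is the rotation by a small angle $t$, the orbit of $x_0$ under $\frac12(I+R_t)$ has length $\cot(t/4)\|x_0\|$.

More is known when an objective function decreases along the orbit. Proximal and forward--backward methods for convex minimization have steps of order $1/n$ \cite{BL,DY}. In finite dimensions, finite length follows from the Kurdyka--\L ojasiewicz inequality \cite{ABS} or from self-contractedness \cite{MP,DDDL}. The closest result to ours is that of B\"ohm and Daniilidis \cite{BD}. They obtain finite length for the proximal gradient method with short steps, and hence for alternating projections between \emph{two} convex sets. For more sets, finite length is known under regularity assumptions that give linear convergence \cite{BB}. For linear subspaces, steps of size $o(1/n)$ follow from the numerical range and the theory of Ritt operators \cite{DD,BS,RZ}.

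The system \eqref{sys} comes with no objective function. Indeed, already the cycles of three projections admit no variational characterization by a functional independent of the sets \cite{BCC}. Nor need the orbits be self-contracted. For the eight lines through the origin of the plane at angles $k\pi/8$, one sweep multiplies a point of the last line by $-\cos^8(\pi/8)<-1/2$, so that $\|x_1-x_2\|>\|x_0-x_2\|$. This raises the question whether such nonlinear iterations nevertheless have steps of order $1/n$ and, in finite dimensions, finite length.

We show that they do when the operators are cocoercive and sectorial (Theorems \ref{main} and \ref{system}). To our knowledge, finite length is new even for cyclic projections onto three general convex subsets of $\R^d$ with a common point. Theorem \ref{nec} shows that sectoriality is necessary for uniform estimates. Theorem \ref{banach} treats retractions with a common fixed point in finite-dimensional, $2$-uniformly convex and $2$-uniformly smooth spaces.

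Sectoriality is a symmetric variant of the angle-boundedness of Br\'ezis and Browder \cite{BrB}. Our step estimates are discrete relatives of the smoothing effect for nonlinear semigroups \cite{Br,Pl}. We recall that Baillon extended that effect to angle-bounded generators, and we claim no priority for continuous-time analogues.

\section{Iterative Algorithms}

Give $H_i\times H_i$ the product inner product, and put $\bA(x,y)=(Ax,Ay)$ and
\begin{align*}
U(x,y)&=\big(P_{C_1}(y-\lambda Fy),\,P_{C_1}(x-\lambda Gx)\big),\\
V(x,y)&=\big(P_{C_2}(y-\gamma fy),\,P_{C_2}(x-\gamma gx)\big).
\end{align*}
By the variational characterization of the projection, $w=(x,y)$ solves \eqref{sys} if and only if $Uw=w$ and $V\bA w=\bA w$. This suggests the following relaxed form of the scheme of \cite{CGR}.

\medskip
\noindent{\bf Iterative Algorithm 2.1.} Fix $0<\alpha<1$ and $0<\rho<\|A\|^{-2}$. From $w_0\in H_1\times H_1$, compute
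\[
w_{n+1}=(1-\alpha)w_n+\alpha\,U\big(w_n+\rho\bA^*(V\bA w_n-\bA w_n)\big).
\]

It uses the same evaluations as \cite[Iterative Algorithm 2.2]{KF}, but in a different order and with constant relaxation. For cycles and for problem \eqref{sfp} we use the following schemes.

\medskip
\noindent{\bf Iterative Algorithm 2.2.} Let $P_1,\dots,P_m$ be proximal mappings on $H$, for instance projections. From $x_0\in H$, compute $x_{n+1}=P_m\cdots P_1x_n$.

\medskip
\noindent{\bf Iterative Algorithm 2.3.} Let each $E_i$ be uniformly convex and $2$-uniformly smooth, with constant of smoothness $c_i$, and let $P_{D_i}$ be the metric projection. Let $A_i\neq0$ and $0<\rho_i<2/(c_i\|A_i\|^2)$. From $x_0\in H$, compute
\[
x_{n+1}=P_CR_m\cdots R_1x_n,\qquad R_ix=x+\rho_iA_i^+(P_{D_i}A_ix-A_ix).
\]

\begin{remark}
We take the first space to be a Hilbert space because the Banach space algorithm of \cite{KF} can fail without strong monotonicity. In $\R^3$ with the $\ell^4$ norm, let $u=(1,1,-2^{1/3})$, $C_1=\R u$, $Ax=x_1+x_2+x_3$, $C_2=\{1\}$ and $F=f=0$. The sunny nonexpansive retraction $x\mapsto[x,u]u/\|u\|^2$ onto $C_1$ vanishes on the line $\R(1,1,1)$, which is the range of $A^+$. Started at $0$, \cite[Iterative Algorithm 2.3]{KF} stays on that line. The only solution, however, is $u/(2-2^{1/3})$.
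\end{remark}

\section{Main Result}

We first describe the class of mappings. For $B:H\to H$ put
\begin{align*}
\Omega_B(x,y,z)&=\langle Bx,y-z\rangle+\langle By,z-x\rangle+\langle Bz,x-y\rangle\\
&=\langle Bx-Bz,y-z\rangle-\langle By-Bz,x-z\rangle .
\end{align*}
This is twice the circulation of $B$ around the triangle $x,y,z$, computed by the trapezoidal rule. It changes sign when two vertices are exchanged.

\begin{definition}
A monotone mapping $B$ is \emph{sectorial with constant} $\sigma$ if, for all $x,y,z$,
\[
|\Omega_B(x,y,z)|\le\sigma\big(q_B(x,y)+q_B(y,z)+q_B(z,x)\big).
\]
A mapping $T:H\to H$ is \emph{$K$-admissible}, where $K\ge1$, if it is averaged with constant $K$ and, for all $x,y,z$,
\begin{equation}\label{adm}
|\Omega_{I-T}(x,y,z)|\le K\big(\E_T(x,y)+\E_T(y,z)+\E_T(z,x)\big).
\end{equation}
\end{definition}

If $T$ is averaged with constant $\kappa$, then \eqref{id} gives $\frac12\E_T\le q_{I-T}\le\kappa\E_T$. So $T$ is admissible exactly when it is averaged and $I-T$ is sectorial, and the constants control each other.

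\begin{example}\label{ex}
Write $M=q_B(x,y)+q_B(y,z)+q_B(z,x)$. Expanding gives
\begin{align*}
\tfrac12(M+\Omega_B)&=\langle Bx,x-z\rangle+\langle By,y-x\rangle+\langle Bz,z-y\rangle\\
&=q_B(x,y)-\langle Bx-Bz,z-y\rangle .
\end{align*}
\begin{enumerate}
\item[(a)] By the first line and cyclic monotonicity, the gradient of a convex function is sectorial with constant $1$.
\item[(b)] A monotone $B$ is angle-bounded \cite{BrB} if $\langle Bx-Bz,z-y\rangle\le\tau q_B(x,y)$ for some $\tau\geq 0$ and all $x,y,z$. By the second line it is sectorial with constant $2\tau+1$.
\item[(c)] If $B$ is $a$-strongly monotone and $b$-Lipschitz, as in \cite{KF}, then $|\Omega_B|\le2b\|x-z\|\|y-z\|\le(b/a)M$. So $B$ is sectorial, and it is also $(a/b^2)$-cocoercive.
\item[(d)] Sums, positive multiples and direct products of mappings that are sectorial with constant $\sigma$ are sectorial with the same constant. So is $A^*BA$ for every bounded linear $A$, since its forms $q$ and $\Omega$ are those of $B$ at the image points.
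\end{enumerate}
\end{example}

A composition of gradient steps is in general not a gradient step. Sectoriality, however, survives composition.

\begin{lemma}\label{comp}
Let $T$ be averaged with constant $\kappa$ and let $S$ be nonexpansive. Suppose that $I-T$ and $I-S$ are sectorial with constants $\sigma_1$ and $\sigma_2$. Then $I-ST$ is sectorial with constant $2\kappa(\sigma_1+\sigma_2+2)$. In particular, finite compositions and convex combinations of admissible mappings are admissible.
\end{lemma}

\begin{proof}
Put $a_x=x-Tx$, $b_x=Tx-STx$ and $B=I-ST$, so that $Bx=a_x+b_x$. For a pair $x,y$ write $\Delta a=a_x-a_y$ and $\Delta b=b_x-b_y$. By \eqref{id},
\[
2q_B(x,y)=\E_T(x,y)+\E_S(Tx,Ty)+\|\Delta a+\Delta b\|^2 .
\]
Moreover, $\|\Delta a\|^2\le\kappa\E_T(x,y)$ and $\|\Delta b\|^2\le2\kappa\E_T(x,y)+2\|\Delta a+\Delta b\|^2$. Applying \eqref{id} to $T$ and to $S$, we obtain
\[
\|\Delta a\|^2\le2q_{I-T}(x,y)\le4\kappa q_B(x,y),\qquad
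\|\Delta b\|^2\le2q_{I-S}(Tx,Ty)\le4\kappa q_B(x,y).
\]
Since $y-z=(Ty-Tz)+(a_y-a_z)$, and likewise for $x-z$,
\begin{equation}\label{chain}
\begin{split}
\Omega_B(x,y,z)={}&\Omega_{I-T}(x,y,z)+\Omega_{I-S}(Tx,Ty,Tz)\\
&+\langle b_x-b_z,a_y-a_z\rangle-\langle b_y-b_z,a_x-a_z\rangle .
\end{split}
\end{equation}
With $M$ as in Example \ref{ex}, the first two terms have total modulus at most $2\kappa(\sigma_1+\sigma_2)M$. The last two have total modulus at most $4\kappa M$. The final assertion follows from Proposition \ref{std}(ii) and Example \ref{ex}(d).
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{main}
Let $T:H\to H$ be $K$-admissible, let $x_n=T^nx_0$, and put $\Gamma=2\cdot10^7K^2$.
\begin{enumerate}
\item[(i)] For every $N\ge1$,
\[
N\|x_N-x_{N-1}\|\le\Gamma\|x_N-x_0\| .
\]
\item[(ii)] If $\Fix T\ne\emptyset$ and $R=\dist(x_0,\Fix T)$, then
\[
\sum_{n\ge1}n\|x_n-x_{n-1}\|^2\le2\cdot10^4K^2R^2 .
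\]
In particular, $n\|x_n-x_{n-1}\|\le200KR$ and $n\|x_n-x_{n-1}\|\to0$.
\item[(iii)] If $\dim H=d<\infty$, there is a constant $L=L(K,d)$ such that
\[
\sum_{n=1}^{N}\|x_n-x_{n-1}\|\le L\|x_N-x_0\|\qquad(N\ge1).
\]
If also $\Fix T\neq\emptyset$, the whole orbit has length at most $2LR$.
\end{enumerate}
\end{theorem}

The idea is that the work of the field $T-I$ along a piece of the orbit is about the sum of the squared steps. We close the piece by a chord and triangulate the resulting polygon. The circulations of the triangles are bounded by values of $\E_T$, and these telescope when the polygon is shifted along the orbit.

\begin{proof}
Write $\E=\E_T$, $v_n=x_{n+1}-x_n$ and $s_n=\|v_n\|$. Since $T$ is nonexpansive, $\|x_{n+h}-x_n\|$ is nonincreasing in $n$ for each $h$. In particular, $(s_n)$ is nonincreasing.

\medskip
\emph{Step 1: triangulation.} Put $W(x,y)=\langle(Tx-x)+(Ty-y),\,y-x\rangle$. Then
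\begin{equation}\label{tri}
W(x,y)+W(y,z)-W(x,z)=-\Omega_{I-T}(x,y,z)\le K\big(\E(x,y)+\E(y,z)+\E(x,z)\big).
\end{equation}
We have $\E(x_k,x_{k+1})=s_k^2-s_{k+1}^2$ and $\|v_k-v_{k+1}\|^2\le K\E(x_k,x_{k+1})$. Hence
\begin{equation}\label{unit}
W(x_k,x_{k+1})=2s_k^2-\tfrac12\E(x_k,x_{k+1})-\tfrac12\|v_k-v_{k+1}\|^2\ge2s_k^2-K\E(x_k,x_{k+1}).
\end{equation}

Start from $[0,N]$ and repeatedly split each interval $[i,k]$ with $k-i\ge2$ at $j=\lfloor(i+k)/2\rfloor$. Let $\D_N$ be the family of all intervals that occur, including $[0,N]$. In a split, each part has between one third and two thirds of the length, and $(1/3)^{3/2}+(2/3)^{3/2}<3/4$. Summing over the generations gives
\begin{equation}\label{sizes}
\sum_{[i,j]\in\D_N}(j-i)^{3/2}\le4N^{3/2},\qquad\text{and hence}\qquad\sum_{[i,j]\in\D_N}(j-i)^2\le4N^2 .
\end{equation}

Fix an integer $a\ge0$ and add the inequalities \eqref{tri} for the triples $(x_{a+i},x_{a+j},x_{a+k})$ of all splits. The terms $W$ cancel, except for those of $[0,N]$ and of the unit intervals. Apply \eqref{unit} to the latter. The term $K\E$ then occurs once for $[0,N]$ and twice for every other interval. Therefore
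\begin{equation}\label{stokes}
\sum_{k=a}^{a+N-1}s_k^2\le\tfrac12\big(W(x_a,x_{a+N})-K\E(x_a,x_{a+N})\big)+K\sum_{[i,j]\in\D_N}\E(x_{a+i},x_{a+j}).
\end{equation}

\medskip
\emph{Step 2: proof of (i).} Let $\delta=\|x_N-x_0\|$. Then $\|x_{a+N}-x_a\|\le\delta$ for all $a$, so the first term on the right of \eqref{stokes} is at most $\delta s_a$. Fix $n\ge0$. For $[i,j]\in\D_N$ we have
\[
\sum_{a=n}^{n+N-1}\E(x_{a+i},x_{a+j})=b^2-b'^2,
\]
where $b=\|x_{n+j}-x_{n+i}\|$ and $b'=\|x_{n+N+j}-x_{n+N+i}\|$. Here $b\le(j-i)s_n$ and $0\le b-b'\le2\delta$. Thus
\[
b^2-b'^2\le\min\{b^2,4\delta b\}\le2\delta^{1/2}b^{3/2}.
\]
Now sum \eqref{stokes} over $n\le a<n+N$. For $0\le k<N$ the term $s_{n+k}^2$ occurs $k+1$ times on the left. By monotonicity of the steps and \eqref{sizes},
\begin{equation}\label{rec}
\tfrac12(k+1)^2s_{n+k}^2\le\delta Ns_n+8K\delta^{1/2}(Ns_n)^{3/2}\qquad(0\le k<N).
\end{equation}

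Choose $l\in\{0,\dots,N-1\}$ maximizing $(l+1)^4s_l$. Put $t=(l+1)/N\le1$ and $Z=t^4Ns_l$, so that $Z\ge Ns_{N-1}$. Take $n=\lfloor l/2\rfloor$ and $k=l-n$. Both $n+1$ and $k+1$ are at least $(l+1)/2$, and so $s_n\le16s_l$ by the choice of $l$. Multiplying \eqref{rec} by $t^6$ gives
\[
\tfrac18Z^2\le16\delta Z+512K\delta^{1/2}Z^{3/2}.
\]
If $Z>\delta$, the right side is at most $528K\delta^{1/2}Z^{3/2}$, and hence $Z\le4224^2K^2\delta$. In either case $Z\le\Gamma\delta$, which proves (i).

\medskip
\emph{Step 3: proof of (ii).} The set $\Fix T$ is closed and convex. Let $z$ be its point nearest to $x_0$, and put $e_a=\E(x_a,z)$. Then
\[
\sum_ae_a\le R^2,\qquad s_a^2\le Ke_a,\qquad 0\le W(x_a,z)=\tfrac12(e_a+s_a^2)\le Ke_a .
\]
By \eqref{tri} for $(x_a,x_{a+N},z)$, the first term on the right of \eqref{stokes} is at most $K(e_a+e_{a+N})$. Let $n\ge N$ and sum \eqref{stokes} over $n\le a<2n$. The terms belonging to $[i,j]$ telescope to at most $(j-i)^2s_n^2$. By \eqref{sizes},
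\[
nNs_{3n}^2\le2K\sum_{a=n}^{3n-1}e_a+4KN^2s_n^2 .
\]
Let $r=\lceil72K\rceil$, $n_j=3^jr$ and $X_j=n_j^2s_{n_j}^2$. With $N=3^j$ and $n=n_j$, the last inequality yields
\[
X_{j+1}\le18Kr\sum_{a=n_j}^{n_{j+1}-1}e_a+\tfrac12X_j .
\]
Also $X_0\le r\sum_{k<r}s_k^2\le KrR^2$. Summing over finitely many $j$ and absorbing the terms $\frac12X_j$, we get $\sum_jX_j\le38KrR^2$. Consequently
\[
\sum_{k\ge0}(k+1)s_k^2\le r\sum_{k<r}s_k^2+6\sum_jX_j\le229KrR^2\le2\cdot10^4K^2R^2 .
\]
The two remaining assertions follow from
\[
\tfrac12n^2s_{n-1}^2\le\sum_{k=1}^nks_{k-1}^2,\qquad\tfrac14n^2s_{n-1}^2\le\sum_{n/2\le k\le n}ks_{k-1}^2 .
\]

\medskip
\emph{Step 4: proof of (iii).} Applying (i) to the orbit of $x_i$ gives
\begin{equation}\label{chord}
(j-i)s_{j-1}\le\Gamma\|x_j-x_i\|\qquad(i<j).
\end{equation}
For $i\le j$ and any $k$, nonexpansiveness gives
\begin{equation}\label{shift}
\|x_j-x_k\|\le\|x_j-x_{k+j-i}\|+\|x_{k+j-i}-x_k\|\le\|x_i-x_k\|+(j-i)s_k .
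\end{equation}
Let $\delta=\|x_N-x_0\|$. Taking $i=0$ and $k=N$, we find $\|x_j-x_N\|\le(1+\Gamma)\delta$ for $j\le N$. So $\diam\{x_0,\dots,x_N\}\le4\Gamma\delta$.

We sample the orbit according to the size of its steps. The indices $n<N$ with $s_n>0$ are partitioned into the blocks
\[
I_\nu=\{n<N:\ 2^{-\nu-1}s_0<s_n\le2^{-\nu}s_0\},\qquad\nu=0,1,2,\dots
\]
Put $p=\lceil\log_2(4(d+1)\Gamma)\rceil$ and fix a residue class modulo $p$. List the nonempty blocks with $\nu$ in this class, in increasing order, as $B_1,\dots,B_r$. Set $t_0=0$ and $y_0=x_0$, and for $1\le j\le r$ set
\[
t_j=1+\max B_j,\qquad y_j=x_{t_j},\qquad\tau_j=s_{t_j-1}>0 .
\]
Then $\tau_k\le2^{1-p}\tau_j$ for $k>j$, and the points $y_j$ are distinct by \eqref{chord}. For $0\le i<j<k$, inequalities \eqref{shift} and \eqref{chord} give
\[
\|y_j-y_k\|-\|y_i-y_k\|\le(t_j-t_i)\tau_k\le2^{1-p}\Gamma\|y_j-y_i\|\le\frac{\|y_j-y_i\|}{2d+2}.
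\]
So Lemma \ref{width} applies, and $y_0,\dots,y_r$ has length at most $4\Gamma L_d\delta$. Since $B_j\subset[t_{j-1},t_j)$, inequality \eqref{chord} also gives
\[
\sum_{n\in B_j}s_n\le2(t_j-t_{j-1})\tau_j\le2\Gamma\|y_j-y_{j-1}\| .
\]
Summing over $j$ and over the $p$ residue classes proves the estimate with $L=8p\Gamma^2L_d$. If there is a fixed point, then $\|x_N-x_0\|\le2R$ for all $N$, which gives the last assertion.
\end{proof}

We apply the theorem to the SSpVIP.

\begin{theorem}\label{system}
Let $F,G,f,g$ be $\beta$-cocoercive and sectorial with constant $\sigma$, and let $0<\lambda,\gamma<2\beta$. Then Iterative Algorithm 2.1 iterates a $K$-admissible mapping, where $K$ depends only on $\sigma$, $\lambda/\beta$, $\gamma/\beta$, $\alpha$ and $\rho\|A\|^2$. If the solution set $\mathcal S$ of \eqref{sys} is nonempty, then $w_n$ converges weakly to a point of $\mathcal S$, and
\[
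\|w_{n+1}-w_n\|=o(1/n),\qquad\|w_n-Uw_n\|+\|\bA w_n-V\bA w_n\|=o(n^{-1/2}).
\]
If in addition $\dim H_1=d<\infty$, with $H_2$ arbitrary, then
\[
\sum_{n\ge0}\|w_{n+1}-w_n\|\le2L(K,2d)\dist(w_0,\mathcal S).
\]
\end{theorem}

\begin{proof}
By Proposition \ref{std}, Example \ref{ex} and Lemma \ref{comp}, the mapping
\[
U_0(x,y)=\big(P_{C_1}(x-\lambda Gx),\,P_{C_1}(y-\lambda Fy)\big)
\]
is admissible. The exchange $\Sigma(x,y)=(y,x)$ is nonexpansive, and $I-\Sigma$ is the gradient of $\frac12\|x-y\|^2$. Hence $U=\Sigma U_0$ is nonexpansive, and $I-U$ is sectorial by Lemma \ref{comp}. The same holds for $V$.

Therefore $B=\bA^*(I-V)\bA$ is sectorial. By \eqref{id},
\begin{equation}\label{coco}
q_B(w,w')\ge\tfrac12\|(I-V)\bA w-(I-V)\bA w'\|^2\ge\frac{\|Bw-Bw'\|^2}{2\|A\|^2}.
\end{equation}
So $S=I-\rho B$ is admissible. By Lemma \ref{comp}, $I-US$ is sectorial, and thus $T=(1-\alpha)I+\alpha US$ is admissible. Each constant depends only on the listed quantities.

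Let $w^*\in\mathcal S$, so that $Uw^*=Sw^*=w^*$. For any $w$, inequality \eqref{coco} gives
\begin{align*}
\rho(1-\rho\|A\|^2)\|\bA w-V\bA w\|^2&\le\E_S(w,w^*)\le\E_{US}(w,w^*)\\
&\le2\|w-w^*\|\,\|w-USw\| .
\end{align*}
We also have
\[
\|w-Uw\|\le\|w-USw\|+\rho\|A\|\,\|\bA w-V\bA w\| .
\]
Since $w-Tw=\alpha(w-USw)$, these two estimates show that $\Fix T=\mathcal S$. The assertions now follow from them, Proposition \ref{std}(iv) and Theorem \ref{main}.
\end{proof}

For Iterative Algorithm 2.2, the admissibility constant is at most the number of factors.

\begin{corollary}\label{cyclic}
The composition $T=P_m\cdots P_1$ of $m$ proximal mappings on $H$ is $m$-admissible. Suppose that $\Fix T\ne\emptyset$, and put $R=\dist(x_0,\Fix T)$. Then Iterative Algorithm 2.2 has the following properties.
\begin{enumerate}
\item[(i)] $\|x_n-x_{n-1}\|\le200mR/n$ for all $n\geq 1$.
\item[(ii)] If $\dim H=d<\infty$, then $(x_n)$ has length at most $2L(m,d)R$.
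\item[(iii)] If $P_i=P_{C_i}$ and $\bigcap_iC_i\ne\emptyset$, then $\max_i\dist(x_n,C_i)\le20mR/\sqrt{n+1}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $x^0=x$, $x^i=P_ix^{i-1}$, $a^i_x=x^{i-1}-x^i$ and $\E_i(x,y)=\E_{P_i}(x^{i-1},y^{i-1})$. Then
\[
\sum_i\E_i=\E_T,\qquad\|a^i_x-a^i_y\|^2\le\E_i(x,y),\qquad q_{I-P_i}(x^{i-1},y^{i-1})\le\E_i(x,y).
\]
By the Cauchy--Schwarz inequality, $T$ is averaged with constant $m$. Expanding as in \eqref{chain},
\[
|\Omega_{I-T}(x,y,z)|\le\sum_i|\Omega_{I-P_i}(x^{i-1},y^{i-1},z^{i-1})|+\sum_{i\ne j}\|a^i_x-a^i_z\|\,\|a^j_y-a^j_z\| .
\]
By Example \ref{ex}(a), the first sum is at most $\E_T(x,y)+\E_T(y,z)+\E_T(z,x)$. The second is at most $\frac{m-1}2(\E_T(x,z)+\E_T(y,z))$. This proves \eqref{adm} with $K=m$, and hence (i) and (ii).

In case (iii), let $z$ be the point of $\bigcap_i C_i=\Fix T$ nearest to $x_0$. Then
\[
\dist(x_n,C_i)^2\le m\sum_j\|a^j_{x_n}\|^2\le m\E_T(x_n,z)\le2mR\|x_{n+1}-x_n\|,
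\]
and (i) applies.
\end{proof}

\begin{corollary}
If $\dim H<\infty$ and problem \eqref{sfp} has a solution, then the sequence of Iterative Algorithm 2.3 has finite length and converges to a solution.
\end{corollary}

\begin{proof}
The function $\varphi_i(x)=\frac12\dist(A_ix,D_i)^2$ is convex and continuous. By \eqref{smooth},
\[
\varphi_i(x+h)\le\varphi_i(x)+\langle h,A_i^+(A_ix-P_{D_i}A_ix)\rangle+\tfrac12c_i\|A_i\|^2\|h\|^2 .
\]
Hence $\varphi_i$ is differentiable, $R_i=I-\rho_i\nabla\varphi_i$, and $\nabla\varphi_i$ is $(c_i\|A_i\|^2)^{-1}$-cocoercive \cite[Theorem 18.15]{BC}. So $R_i$ is admissible, and $\Fix R_i=A_i^{-1}(D_i)$. Now apply Lemma \ref{comp}, Proposition \ref{std} and Theorem \ref{main}.
\end{proof}

Next we show that sectoriality cannot be weakened if the estimates are to be uniform. For $f:H\to H$, $z\in H$ and a linear operator $A:\R^2\to H$, put
\[
T_{z,A}u=u-A^*\big(f(z+Au)-fz\big).
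\]
This is the iteration of \cite{CGR} for the unconstrained split problem $f(z+Au)=fz$, with the step sizes absorbed into $A$. That problem has the solution $u=0$.

\begin{theorem}\label{nec}
Let $f:H\to H$ be $\beta$-cocoercive. Consider the orbits $(u_n)$ of all the mappings $T_{z,A}$ with $z\in H$ and $\|A\|^2\le\beta$. The following are equivalent.
\begin{enumerate}
\item[(a)] $f$ is sectorial.
\item[(b)] There is $\Lambda$ such that every such orbit has length at most $\Lambda\|u_0\|$.
\item[(c)] There is $\Lambda$ such that every such orbit satisfies $n\|u_n-u_{n-1}\|\le\Lambda\|u_0\|$ for all $n\geq1$.
\end{enumerate}
\end{theorem}

\begin{proof}
If (a) holds, $I-T_{z,A}$ is $1$-cocoercive and sectorial with the constant of $f$. So (b) follows from Theorem \ref{main}. Since the steps are nonincreasing, (b) implies (c).

Assume (c), and let $x_1,x_2,x_3\in H$ have centroid $z$. Let $p_1,p_2,p_3\in\R^2$ be unit vectors with sum zero, and define a linear operator $A$ by $Ap_i=x_i-z$. The field $\Phi(u)=A^*f(z+Au)$ is monotone and Lipschitz on $\R^2$. Its forms $q$ and $\Omega$ at the points $p_i$ equal those of $f$ at the points $x_i$. Put $M=\sum_{i<j}q_\Phi(p_i,p_j)$.

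Let $\Phi$ be differentiable at $u$, with Jacobian $Y$, and let $t>0$. For large $n$, condition (c) applies to $T_{z+Au,\sqrt{t/n}\,A}$. This mapping fixes $0$ and has derivative $I-\frac tnY$ there. Differentiating its iterates gives $\|tY(I-\frac tnY)^{n-1}\|\le\Lambda$, and so $\|tYe^{-tY}\|\le\Lambda$.

Each eigenvalue $\mu$ of $Y$ thus satisfies $t|\mu|e^{-t\operatorname{Re}\mu}\le\Lambda$ for all $t>0$. This forces $|\mu|\le e\Lambda\operatorname{Re}\mu$. The symmetric part of $Y$ is positive semidefinite, so
\[
|Y_{21}-Y_{12}|\le2\sqrt{\det Y}\le|\mu_1|+|\mu_2|\le e\Lambda\operatorname{tr}Y .
\]
By Rademacher's theorem,
\begin{equation}\label{curl}
|\curl\Phi|\le e\Lambda\dv\Phi\qquad\text{almost everywhere.}
\end{equation}

Write the affine interpolant of $\Phi$ at the $p_i$ as $u\mapsto b+Su+\omega u^\perp$. Here $S$ is symmetric and $u^\perp$ is $u$ rotated by $\pi/2$. Each edge $p_j-p_k$ equals $\pm\sqrt3\,p_i^\perp$, where $i$ is the third index. It follows that $|\Omega_\Phi(p_1,p_2,p_3)|=3\sqrt3\,|\omega|$.

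Let $\tau\pm\tau'$, with $\tau'\ge0$, be the eigenvalues of $S$. The three nonnegative numbers $q_\Phi(p_j,p_k)$ equal $3(\tau+\tau'\cos\theta_i)$, where the angles $\theta_i$ are equally spaced on the circle. Hence $M=9\tau$. Some $\cos\theta_i$ is at most $-\frac12$, so $\tau'\le2\tau$ and $\|S\|\le M/3$.

The field $h(u)=\Phi(u)-b-\omega u^\perp$ is monotone, and $\|h(p_i)\|\le M/3$. For $\|u\|=\frac14$, choose $i$ with $\langle h(u),p_i\rangle\ge\frac12\|h(u)\|$. Then
\[
\tfrac14\|h(u)\|\le\langle h(u),p_i-u\rangle\le\langle h(p_i),p_i-u\rangle\le\tfrac5{12}M .
\]
By Green's theorem, the integrals of $\curl h$ and $\dv h$ over the disc $\{\|u\|\le\frac14\}$ have modulus at most $\frac{5\pi}6M$. Now $\curl\Phi=\curl h+2\omega$ and $\dv\Phi=\dv h$. Integrating \eqref{curl} over this disc therefore gives $\frac\pi8|\omega|\le\frac{5\pi}6(1+e\Lambda)M$. Hence $|\Omega_f(x_1,x_2,x_3)|\le35(1+e\Lambda)M$, which is (a).
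\end{proof}

Finally we return to the semi-inner product spaces and retractions of \cite{KF}. Identity \eqref{chain} uses bilinearity and is not available there. When the retractions have a common fixed point, a different sampling of the orbit can be used.

\begin{theorem}\label{banach}
Let $E$ be finite-dimensional, $2$-uniformly convex and $2$-uniformly smooth. Let $Q_1,\dots,Q_m$ be sunny nonexpansive retractions of $E$ onto sets $C_1,\dots,C_m$ with a common point. Then every orbit $(x_n)$ of $T=Q_m\cdots Q_1$ has finite length and converges to a point of $\bigcap_iC_i$.
\end{theorem}

\begin{proof}
Let $c_0\le1$ be the constant in the reverse of \eqref{smooth}, and let $c_1\ge1$ be a Lipschitz constant of $J$. Below, $M$ denotes various constants depending only on $c_0,c_1,m$. Put
\[
x^0=x,\qquad x^i=Q_ix^{i-1},\qquad a^i_x=x^{i-1}-x^i,\qquad r(x)=\sum_i\|a^i_x\| .
\]
Write $r_n=r(x_n)$ and $s_n=\|x_{n+1}-x_n\|\le r_n$. If some $r_n$ vanishes, the orbit stops in $\bigcap_iC_i$. So assume that all $r_n$ are positive.

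For any $x,z$ we have $z^i\in C_i$ and $\|z-z^i\|\le r(z)$. Thus \eqref{sunny} gives $[a^i_x,x^i-z]\ge-c_1\|a^i_x\|r(z)$. Apply the convexity inequality to $x^{i-1}-z=(x^i-z)+a^i_x$ and sum over $i$. This gives
\begin{equation}\label{fejer}
\|x-z\|^2-\|Tx-z\|^2\ge\frac{c_0}m\,r(x)^2-2c_1r(x)r(z).
\end{equation}
Taking $z\in\bigcap_iC_i$ shows that $(x_n)$ is bounded, that $r_n\to0$, and that all $s_n$ are positive. Taking $z=x_0$, summing along the orbit and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{avg}
\sum_{k<n}r_k^2\le Mnr_0^2 .
\end{equation}

Next let $x=x_k$ and $y=x_{k+1}$. Put $d^i=x^i-y^i$ and $e_k=s_k^2-s_{k+1}^2$. By \eqref{sunny}, $[a^i_y,d^i]\le0\le[a^i_x,d^i]$. Hence
\[
\|d^{i-1}\|^2-\|d^i\|^2\ge2[a^i_x,d^i]+c_0\|d^{i-1}-d^i\|^2 .
\]
It follows that $\sum_i[a^i_x,d^i]\le e_k/2$ and $\|d^0-d^i\|\le(me_k/c_0)^{1/2}$. Since $d^0=\sum_ia^i_x$ and $e_k\le r_k^2$,
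\[
s_k^2=\sum_i[a^i_x,d^0]\le\frac{e_k}2+c_1r_k\Big(\frac{me_k}{c_0}\Big)^{1/2}\le Mr_k\sqrt{e_k}.
\]
Thus $s_{k+1}^{-2}-s_k^{-2}\ge e_k/s_k^4\ge1/(Mr_k^2)$. Summing, and using the Cauchy--Schwarz inequality and \eqref{avg}, we get $s_n\le Mr_0/\sqrt{n+1}$. The orbit may be restarted at any $x_a$, so
\begin{equation}\label{block}
\sum_{n=a}^{b-1}s_n\le Mr_a\sqrt{b-a}\qquad(a<b).
\end{equation}

Put $\varepsilon=c_0/(4mc_1)$ and $t_0=0$. Let $t_{j+1}$ be the first $n>t_j$ with $r_n\le\varepsilon r_{t_j}$, and let $y_j=x_{t_j}$. If $t_j\le n<t_{j+1}$ and $k\ge j+2$, then $r(y_k)\le\varepsilon^2r_{t_j}\le\varepsilon r_n$. Summing \eqref{fejer} with $z=y_k$ over these $n$ yields
\[
\|y_j-y_k\|^2-\|y_{j+1}-y_k\|^2\ge\frac{c_0\varepsilon^2}{2m}\,r_{t_j}^2(t_{j+1}-t_j).
\]
So $(y_j)$ is self-contracted, and it has finite length by Proposition \ref{ST}. With $k=j+2$, the same inequality and \eqref{block} give
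\[
\sum_{n=t_j}^{t_{j+1}-1}s_n\le M\|y_j-y_{j+2}\| .
\]
Hence $(x_n)$ has finite length. The continuous function $r$ vanishes at its limit, which therefore lies in every $C_i$.
\end{proof}

\begin{remark}
Three features of Corollary \ref{cyclic} cannot be improved.
\begin{enumerate}
\item[(1)] The length must be measured on full sweeps. For the unit disc and a tangent line, the distances $t_n$ of the iterates on the line from the point of contact satisfy $t_{n+1}^{-2}=t_n^{-2}+1$. The individual projections thus move by about $1/(2n)$, which is not summable.
\item[(2)] Finite dimension is needed in (ii). Alternating projections in Hilbert space need not converge in norm \cite{Hun}.
\item[(3)] The order $1/n$ in (i) is optimal among uniform bounds. Let $n\ge2$, take two lines through the origin whose angle has squared cosine $1-1/n$, and start on the second line. Then $n\|x_n-x_{n-1}\|\ge\|x_0\|/e$.
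\end{enumerate}
\end{remark}

\begin{remark}
We have not treated variable relaxation parameters $\alpha_n$. We also do not know whether the orbits in Theorem \ref{banach} have finite length when $T$ has a fixed point but the sets $C_i$ have no common point.
\end{remark}

\end{document}
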